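# Limit distribution of first-stage solutions under scrambled Sobol' sampling in mixed-integer two-stage stochastic programs

Claude

*Autonomous unpublished manuscript*

## Introduction

- Mixed-integer recourse produces integrands that may jump across hyperplanes. Randomized Quasi-Monte Carlo (RQMC) methods can still beat the Monte Carlo (MC) rate for such functions (He-Wang 15). In experiments with two-stage models they approximate the *optimal value* much better (Leövey-Römisch 18, 21). The explanation given there uses low effective dimension and a geometric condition: no facet is parallel to a coordinate axis.

- A stochastic program is solved in order to take a decision. **Is the first-stage solution computed from RQMC scenarios better than the one computed from MC scenarios?**

- We answer this for Sobol' points with nested uniform scrambling, under assumptions (A1)–(A6) below. These include a unique interior solution $x^*$ with positive definite Hessian. For each hyperplane $\Pi$ that carries a jump and moves with the decision, let $d_\Pi$ count the nonzero components of its normal. If $d_\Pi=3$ does not occur, then $n^{1/3}(x_n-x^*)$ converges in distribution. Hyperplanes with $d_\Pi\le2$ drop out of the limit. Those with $d_\Pi\ge4$ enter it exactly as they do for MC (Theorem 2).

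- Suppose that such jumps are present, the dimension is $d\ge4$, and the geometric condition holds. Then the solution error, the excess cost of the solution and the bias of the optimal value are asymptotically **the same as for MC, including the constants**. This can happen with effective dimension one, and although the optimal values converge faster than for MC. If the expected cost is sufficiently smooth, differences of optimal values recover $x^*$ at a rate better than $n^{-1/2}$ (Theorem 3).

- For independent samples, cube root limits go back to Chernoff 64 and Kim-Pollard 90. The MC half of Theorem 2 belongs to that theory and is included for comparison. Limit theorems for optimal values are given in Eichhorn-Römisch 07 for integer recourse and in Homem-de-Mello 08 for dependent sampling. Melnikov-Milz 24 prove consistency for scrambled nets. Loh 03 proves asymptotic normality for scrambled nets with quality parameter zero and a fixed smooth integrand. We need a central limit theorem for discontinuous integrands on shrinking slabs (Theorem 1). The closest earlier observation known to us is that the RQMC gain in kernel density estimation deteriorates for small bandwidths (Ben Abdellah-L'Ecuyer-Owen-Puchhammer 21).

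## Mixed-integer recourse and its jumps

We study
$$\vartheta=\min_{x\in X}F(x),\qquad F(x)=\int f_x(\xi)\rho(\xi)\,d\xi,\qquad f_x(\xi)=\langle c,x\rangle+\Phi(q(\xi),h(\xi)-Vx),$$
$$\Phi(u,t)=\inf\{\langle u_1,y_1\rangle+\langle u_2,y_2\rangle: W_1y_1+W_2y_2\le t,\ y_1\in\mathbb R^{m_1},\ y_2\in\mathbb Z^{m_2}\}.$$
Here $X\subset\mathbb R^m$, $\xi\in\mathbb R^d$, and the maps $q$ and $h(\xi)=h(0)+T\xi$ are affine.

**Assumptions:**

**(A1)** $W_1$ and $W_2$ are rational, and $X$ is nonempty and compact.

**(A2)** $\rho(\xi)=\prod_j\rho_j(\xi_j)$. Each density $\rho_j$ is continuous and positive on an open interval $\Xi_j$ and zero elsewhere, and $(1+|s|)^p\rho_j(s)$ is bounded for every $p$. We put $\Xi=\prod_j\Xi_j$.

**(A3)** For $x\in X$ and $\xi\in\Xi$, the second-stage problem and the dual of its linear relaxation are feasible.

Correlated normal data are covered by absorbing a factor of the covariance matrix into $q$ and $h$.

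Choose finitely many rational generators of the cone $\{v\ge0:W_1^\top v=0\}$, scaled so that $W_2^\top v$ is integral. Let $\mathcal E$ consist of those with $W_2^\top v\neq0$, and put
$$\lambda(x,\xi)=\big(\lfloor\langle v,h(\xi)-Vx\rangle\rfloor\big)_{v\in\mathcal E}.$$
The next assumption excludes jumps in $x$ at deterministic positions.

**(A4)** If $v\in\mathcal E$ and $V^\top v\ne0$, then $T^\top v\neq0$.

We write $\|\cdot\|_p$ for the $L_p$ norm of a random variable, or of a function with respect to $\rho$. Constants $C$ may depend on the model and on the exponents involved, but not on the sample size.

**Proposition 1:** Assume (A1)–(A4). On $X\times\Xi$ the integrand is lower semicontinuous in $x$, satisfies $|f_x(\xi)|\le C(1+|\xi|)^2$, and
$$|f_x(\xi)-f_{x'}(\xi')|\le C(1+|\xi|+|\xi'|)\big(|x-x'|+|\xi-\xi'|+\mathbf 1\{\lambda(x,\xi)\ne\lambda(x',\xi')\}\big).\tag{1}$$
For $x\in X$ and $r>0$ there is a function $\omega_{x,r}$ with
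$$|f_{x'}-f_x|\le\omega_{x,r}\quad(x'\in X,\ |x'-x|\le r),\qquad\|\omega_{x,r}\|_p^p\le C_p\,r\quad(p\ge1).\tag{2}$$
In particular, $F$ is Lipschitz continuous.

Estimates like (1) are known (Römisch-Vigerske 08). We give the argument in order to locate the jumps.

**Proof:** A solvable linear program with a fixed matrix, costs $u$ and right-hand side $t$ has a primal solution of norm at most $C|t|$ and a dual solution of norm at most $C|u|$. Its value is therefore $C|u|$-Lipschitz in $t$ on its domain.

By the proximity theorem (Cook-Gerards-Schrijver-Tardos 86), every solution of the relaxation of a feasible mixed-integer program with rational matrix has a mixed-integer optimal solution within a distance depending only on that matrix. Hence the second stage has a solution of norm at most $C(1+|t|)$. This gives lower semicontinuity, the growth bound and the Lipschitz constant $C(1+|t|)$ in $u$. Comparison with the relaxation also gives
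$$|\Phi(u,t)-\Phi(u,t')|\le C|u|(|t-t'|+1).$$

By Farkas' lemma, $y_2$ has a feasible completion $y_1$ if and only if $\langle W_2^\top v,y_2\rangle\le\langle v,t\rangle$ for all generators $v$. For generators outside $\mathcal E$ this holds by (A3). Thus the set of feasible $y_2$ depends only on $\lambda$. For fixed $\lambda$, the function $\Phi(u,\cdot)$ is the infimum of a fixed family of $C|u|$-Lipschitz functions. This proves (1).

For (2) we may assume $r\le\operatorname{diam}X$. Take $\omega_{x,r}=C(1+|\xi|)(r+\mathbf 1_A)$, where $A$ is the union of the sets
$$\{\xi:\operatorname{dist}(\langle v,h(\xi)-Vx\rangle,\mathbb Z)\le|V^\top v|r\},\qquad v\in\mathcal E,\ V^\top v\ne0.$$
For each of these sets, integrate first over a coordinate $j$ with $(T^\top v)_j\ne0$. The section is a periodic union of intervals of length $O(r)$, and $(1+|s|)^p\rho_j(s)\le C(1+|s|)^{-2}$. So the integral is $O(r)$. ∎

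**Remark:** Unlike Leövey-Römisch 18, we allow infinitely many integer decisions. If there are only finitely many and $\Xi=\mathbb R^d$, feasibility makes every affine function $\langle v,h(\cdot)\rangle$ bounded below, hence constant. The integrand is then continuous in $\xi$. Jumps thus require a restricted support or unbounded integer variables. In particular, the negative results below do not concern 0-1 recourse with normal data, as in the electricity experiment reported there.

## Scrambled Sobol' points

Let $n=2^\nu$, and let $\alpha^1,\dots,\alpha^n$ be the first $n$ points of a Sobol' sequence. A dyadic interval of *level* $k$ has the form $[i2^{-k},(i+1)2^{-k})$. A *box* $R$ is a product of dyadic intervals, and $|R|$ is its volume. There is a number $t_0=t_0(d)$ with the following properties:

(N1) A box with $|R|\ge2^{t_0}/n$ contains exactly $n|R|$ points. Hence every box contains at most $2^{t_0}+n|R|$ points.

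(N2) A box with $|R|\le2^{-t_0}/n$ contains at most one point.

Indeed, let $e_j$ be the degrees of the generating polynomials and $t_0=\sum_j(e_j-1)$. Then (N1) is the usual net property. Moreover, a box of volume $2^{-k}$ whose $j$th level is a multiple of $e_j$ for each $j$ contains exactly one of the first $2^k$ points (Tezuka 13; see Suzuki 25, Theorems 2.6 and 2.8). A box as in (N2) lies in such a box with $k\ge\nu$.

*Nested uniform scrambling* (Owen 95) attaches an independent fair bit $\epsilon_{j,I}$ to each coordinate $j$ and dyadic interval $I$. The $k$th digit of $\alpha_j^i$ is flipped if the bit of the level $k-1$ interval containing $\alpha^i_j$ equals one. The resulting points $U^i$ are uniformly distributed. Scrambling induces a permutation $\pi$ of the boxes of each shape, so it preserves (N1) and (N2).

The scenarios are $\xi^i_j=\varphi_j^{-1}(U^i_j)$, where $\varphi_j$ is the distribution function of $\rho_j$. We identify $\Xi$ with the open unit cube through this map and put
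$$S_n(g)=\sum_{i=1}^ng(\xi^i)-n\int g\rho\,d\xi .$$

**Proposition 2:** If $p\ge2$ is a power of two and $g\in L_p$, then
$$\|S_n(g)\|_p\le C_p\max_{l=2,4,8,\dots,p}n^{1/l}\|g\|_l.\tag{3}$$

For $p=2$ this is the variance bound of Owen 98. For MC scenarios, (3) follows from the inequality of Rosenthal 70.

**Proof:** For $1<p<\infty$, the $L_p$ norms of a Hilbert space valued martingale and of its square function are equivalent (Burkholder 88). Applying this in one factor after another gives the same equivalence for $d$-parameter martingales on a product of $d$ filtered probability spaces.

By density, we may take a finite Haar sum $g=\sum_Rg_R\mathsf h_R$. In each coordinate, the factor of $\mathsf h_R$ is either the constant $1$ or the Haar function with values $\pm1$ on a dyadic interval $I_j$. The index $R$ records these choices and also denotes the support. Then
$$S_n(g)=\sum_{\mathsf h_R\not\equiv1}g_{\pi R}\,\epsilon_R\,\Delta_R,\qquad\Delta_R=\sum_i\mathsf h_R(\alpha^i),$$
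where $\epsilon_R$ is the product of $(-1)^{\epsilon_{j,I_j}}$ over the nonconstant factors.

In each coordinate, reveal the bits one at a time in order of increasing level. The box $\pi R$ depends only on bits of intervals strictly containing the $I_j$. The displayed terms are therefore the $d$-parameter martingale differences of $S_n(g)$.

By (N1), $\Delta_R=0$ if $|R|\ge2^{t_0+d}/n$, and smaller boxes contain at most $C$ points. Hence $\Delta_R^2\le C\,\#\{i:U^i\in\pi R\}$. With $Q=\sum_Rg_R^2\mathbf 1_R$ we obtain
$$\|S_n(g)\|_p^2\le C\Big\|\sum_iQ(U^i)\Big\|_{p/2}\le C\big(n\|g\|_2^2+\|S_n(Q)\|_{p/2}\big).$$
The first inequality settles $p=2$. The square function estimate for the Haar expansion gives $\|Q\|_l\le C\|g\|_{2l}^2$, and (3) follows by induction on $p$. ∎

## Uniform error estimates and optimal values

Let $F_n(x)=n^{-1}\sum_if_x(\xi^i)$. Denote its minimum over $X$ by $\vartheta_n$, and let $x_n$ be any measurable minimizer.

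**Proposition 3:** Assume (A1)–(A4), and let $1\le p<\infty$ and $\varepsilon>0$.

(a) For scrambled Sobol' and for MC scenarios,
$$\Big\|\sup_{x'\in X,\,|x'-x|\le r}|S_n(f_{x'}-f_x)|\Big\|_p\le C\sqrt{nr}\qquad(x\in X,\ r\ge1/n).$$

(b) For scrambled Sobol' scenarios,
$$\|\vartheta_n-\vartheta\|_p\le\big\|\sup_X|F_n-F|\big\|_p\le Cn^{-\frac12-\frac1{2d}+\varepsilon}.$$

**Proof:** It suffices to treat large powers of two $p>2m$.

(a) Choose $2^{-k}r$-nets of the set in question with at most $C2^{km}$ points. Start with $\{x\}$ and stop as soon as $2^{-k}r\le1/n$. Link each net point to a nearest point of the preceding net. By (2) and (3), each link at stage $k$ has $L_p$ norm at most $C\sqrt{nr2^{-k}}$. Altogether the links contribute at most
$$C\sum_k2^{km/p}\sqrt{nr2^{-k}}\le C\sqrt{nr}.$$
If $x''$ belongs to the last net and $|x'-x''|\le1/n$, then
$$|S_n(f_{x'}-f_{x''})|\le S_n(\omega_{x'',1/n})+2n\|\omega_{x'',1/n}\|_1.$$
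The right side is bounded in $L_p$. Its maximum over $x''$ has norm at most $C(nr)^{m/p}\le C\sqrt{nr}$.

(b) Fix $x$ and put $g=f_x\mathbf 1\{|\xi|_\infty\le n^\varepsilon\}$. By (A2), $\|f_x-g\|_l\le C_l/n$ for every $l$. Along an axis-parallel line, $\lambda$ changes $O(n^\varepsilon)$ times within the truncation region. By Proposition 1, both $|g|$ and its variation along the line are $O(n^{2\varepsilon})$. The monotone maps $\varphi_j$ preserve this variation.

Let $\bar g$ be the average of $g$ over the dyadic cubes of level $\lfloor(\nu-t_0)/d\rfloor$. Averaging one coordinate at a time gives $\|g-\bar g\|_1\le Cn^{2\varepsilon-1/d}$, and so $\|g-\bar g\|_l\le Cn^{2\varepsilon-1/(dl)}$. Since $S_n(\bar g)=0$ by (N1), inequality (3) yields
$$\|S_n(f_x)\|_p\le Cn^{\frac12-\frac1{2d}+2\varepsilon}.$$
Cover $X$ by $Cn^{m/d}$ balls of radius $n^{-1/d}$ and use (a) on each. Taking the maximum costs a factor $Cn^{m/(dp)}$. The claim follows because $p$ is arbitrarily large and $\varepsilon$ is arbitrarily small. ∎

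## Scrambled points in thin slabs

From now on $\delta=n^{-1/3}$. A slab of width $\delta$ has an expected number of scenarios of order $n\delta=\delta^{-2}$, so $\delta S_n$ is the MC normalization.

**Theorem 1:** Assume (A2) and use scrambled Sobol' scenarios. Fix a compact set $K\subset\Xi$ and finitely many hyperplanes $\Pi$, each with at least four nonzero components in its normal. Let $g=\sum_\Pi g_\Pi$, where the $g_\Pi$ are measurable functions depending on $n$ with
$$|g_\Pi(\xi)|\le C\,\mathbf 1\{\xi\in K,\ \operatorname{dist}(\xi,\Pi)\le C\delta\}.$$
If $\|g\|_2^2/\delta\to\sigma^2$, then $\delta S_n(g)$ converges in distribution to $N(0,\sigma^2)$.

**Proof:**

*Step 1: Removing coordinate averages.* For each $\Pi$, choose a set $w_\Pi$ of four coordinates in which its normal is nonzero. Fix an integer $N\ge1$ and put $L=\lfloor\nu/3\rfloor-N$. Let $E_j$ average over the level $L$ intervals in coordinate $j$. Define
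$$\tilde g_\Pi=\prod_{j\in w_\Pi}(\mathrm{Id}-E_j)\,g_\Pi,\qquad\tilde g=\sum_\Pi\tilde g_\Pi.$$
A line in a direction $j\in w_\Pi$ meets the slab in a set of $\rho_j$-measure $O(\delta)$. Hence $|E_jg_\Pi|\le C2^{-N}$ and
$$\|E_jg_\Pi\|_2^2\le\|E_jg_\Pi\|_\infty\|g_\Pi\|_1\le C2^{-N}\delta.$$
The $E_j$ are commuting orthogonal projections. Together with (3), this gives
$$\delta^{-1/2}\|g-\tilde g\|_2+\|\delta S_n(g-\tilde g)\|_2\le C2^{-N/2},\tag{4}$$
with $C$ independent of $N$.

In the rest of the proof constants may depend on $N$, and $n$ is large. The maps $\varphi_j^{-1}$ are locally Lipschitz. So $\tilde g_\Pi$ is bounded and vanishes outside a slab $\Lambda_\Pi$ of width $C\delta$ around $\Pi$.

*Step 2: Patterns.* Let $p$ be a positive integer. Since $\tilde g$ has mean zero,
$$\mathbb E\,S_n(\tilde g)^p=\sum_{\Pi_1,\dots,\Pi_p}\ \sum_{i_1,\dots,i_p}\mathbb E\prod_{s=1}^p\tilde g_{\Pi_s}(\xi^{i_s}).\tag{5}$$
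For a given term, draw an arrow with label $j\in w_{\Pi_s}$ from $s$ to $s'\ne s$ if $\alpha_j^{i_s}$ and $\alpha_j^{i_{s'}}$ lie in the same level $L$ interval. The hyperplanes $\Pi_s$ and the labelled arrows form the *pattern* of the term. The number of patterns is bounded independently of $n$.

Suppose that no arrow with some label $j\in w_{\Pi_s}$ leaves $s$. Consider the bits of the level $L$ interval containing $\alpha_j^{i_s}$ and of its subintervals. Among the coordinates of the $p$ points, they affect only $U_j^{i_s}$. Integrating over them applies $E_j$ to $\tilde g_{\Pi_s}$, so the term vanishes.

Thus only *complete* patterns matter, meaning those in which all four labels leave every $s$. The terms of one pattern have total absolute value at most $C\mathcal N$, where $\mathcal N$ is the expected number of its tuples with $\xi^{i_s}\in\Lambda_{\Pi_s}$ for all $s$.

*Step 3: Counting.* Order the positions $1,\dots,p$ in any way. Let $k_s$ be the number of distinct labels on arrows from $s$ to earlier positions. We claim that
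$$\mathcal N\le C\prod_{s=1}^p\delta^{-(2-k_s)_+}.\tag{6}$$
Fix the indices at the positions before $s$ and condition on their scrambled points. Call $i$ *admissible* if the choice $i_s=i$ produces the required arrows to earlier positions. It suffices to show that the conditional probabilities of $\xi^i\in\Lambda_{\Pi_s}$, summed over admissible $i$, are at most $C\delta^{-(2-k_s)_+}$.

At the first position the sum is at most $Cn\delta=C\delta^{-2}$. If $k_s\ge3$, there are at most $2^{t_0}+n2^{-3L}\le C$ admissible indices, by (N1).

Now let $k_s\le2$ at a later position. Choose two coordinates in $w_{\Pi_s}$ other than the $k_s$ labels. Let $r(i)$ be the largest $r\le L$ such that, in each of these two coordinates, $\alpha^i$ shares a level $r$ interval with some earlier point.

If $r(i)=r<L$, then in one of the two coordinates the level $r+1$ interval of $\alpha^i$ contains no earlier point. The bits within that interval make this coordinate of $U^i$ uniform on an interval of length $2^{-r-1}$. They affect neither its other coordinates nor the earlier points. The conditional probability of hitting the slab is therefore at most $C\delta2^r$. For $r=L$ this bound is trivial.

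The admissible points with $r(i)\ge r$ lie in at most $p^2$ boxes of volume $2^{-k_sL-2r}$. By (N1), the sum in question is at most
$$C\sum_{r=0}^L\delta2^r\big(1+n\delta^{k_s}4^{-r}\big)\le C(1+\delta^{k_s-2}).$$
This proves (6).

*Step 4: Only pairs survive.* Call a pattern *branching* if some position has arrows to two different positions. For a complete branching pattern, choose an order that puts this position between two of its targets. Apply (6) to this order and to the reverse order, with counts $k_s$ and $k_s'$.

Completeness gives $k_s+k_s'\ge4$, so
$$(2-k_s)_++(2-k'_s)_+\le2\qquad\text{for every }s.$$
At the branching position both counts are positive, and this sum is at most $1$. Multiplying the two bounds gives $\mathcal N^2\le C\delta^{-2p+1}$. Hence branching patterns contribute $o(\delta^{-p})$ to (5).

In a complete pattern without branching, each $s$ has a single target $s'$ for all four labels. The two points then share a box of volume $2^{-4L}\le2^{-t_0}/n$, and (N2) forces $i_s=i_{s'}$. Equal indices always produce arrows, so every index in the tuple occurs exactly twice. This is impossible for odd $p$.

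For even $p$, fix one of the $(p-1)!!$ pairings of the positions. The sum of all terms of (5) whose indices agree within each pair is $\mathbb E(\sum_i\tilde g(\xi^i)^2)^{p/2}$. All these terms have complete patterns. The branching ones are negligible, and each of the others belongs to exactly one pairing. Consequently,
$$\mathbb E(\delta S_n(\tilde g))^p=(p-1)!!\ \mathbb E\big(\|\tilde g\|_2^2/\delta+\delta^2S_n(\tilde g^2)\big)^{p/2}+o(1).$$
By (3), $\delta^2S_n(\tilde g^2)=O(\delta)$ in every $L_l$.

The method of moments now gives the limit $N(0,\tilde\sigma^2)$ for $\delta S_n(\tilde g)$ along every subsequence on which $\delta^{-1/2}\|\tilde g\|_2\to\tilde\sigma$. By (4), $|\tilde\sigma-\sigma|\le C2^{-N/2}$. Using (4) once more and letting $N\to\infty$ completes the proof. ∎

## Limit distribution of first-stage solutions

**Example:** Capacity $x\in[0,2]$ costs $1/2$ per unit, and a shortfall is covered by whole units at price $1$:
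$$f_x(\xi)=\tfrac12x+\min\{y\in\mathbb Z:y\ge0,\ y\ge\langle a,\xi\rangle-x\},\qquad\xi\sim N(0,I_d),\quad|a|=1.$$
With the standard normal density $\phi$, we have $F'(x)=\frac12-\sum_{k\ge0}\phi(x+k)$. Since $F'(0)<0<F'(2)$ and $F''>0$ on $[0,2]$, there is a unique interior solution $x^*$. Put $H=F''(x^*)$. Theorem 2 will show that, for MC scenarios,
$$n^{1/3}(x_n-x^*)\ \Rightarrow\ (2/H^2)^{1/3}\operatorname*{argmin}_z\,(z^2+B(z)),$$
where $B$ is two-sided standard Brownian motion. Scrambled Sobol' scenarios give the same limit if $a$ has at least four nonzero components. They give the limit $0$ if it has at most two.

As $a\to(1,0,\dots,0)$, the integrand $f_{x^*}$ converges in $L_2$ to a function of $\xi_1$. The MC limit thus occurs for integrands of effective superposition dimension one, at any prescribed tolerance.

For the general model, consider the hyperplanes
$$\{\xi:\langle v,h(\xi)-Vx\rangle=k\}\qquad(v\in\mathcal E,\ T^\top v\neq0,\ k\in\mathbb Z),$$
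together with the fixed hyperplanes that bound $\Xi$, if there are any.

**Assumptions:**

**(A5)** $F$ has a unique minimizer $x^*$, which is an interior point of $X$, and
$$F(x^*+z)=F(x^*)+\tfrac12\langle z,Hz\rangle+o(|z|^2)$$
with a symmetric positive definite matrix $H$.

**(A6)** Two of the listed hyperplanes that coincide at $x=x^*$ coincide for all $x$.

Assumption (A6) can fail only if $x^*$ belongs to a certain countable union of hyperplanes in $\mathbb R^m$.

Let $\mathcal H$ be the set of positions at $x^*$ of those listed hyperplanes that depend on $x$. For $\Pi\in\mathcal H$, fix a unit normal $a_\Pi$ and the corresponding signed distance $D_\Pi$. Let $d_\Pi$ be the number of nonzero components of $a_\Pi$. At $x^*+z$ the hyperplane has moved to $\{D_\Pi=\langle b_\Pi,z\rangle\}$, where $b_\Pi\ne0$. Only finitely many different vectors $a_\Pi$ and $b_\Pi$ occur.

By (1), the jump
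$$J_\Pi(\zeta)=\lim_{s\downarrow0}\big(f_{x^*}(\zeta+sa_\Pi)-f_{x^*}(\zeta-sa_\Pi)\big)$$
exists and is $O(1+|\zeta|)$ at every $\zeta\in\Pi\cap\Xi$ that lies on no other listed hyperplane. With the surface measure $dS$, put
$$\sigma_\Pi^2=\int_{\Pi\cap\Xi}J_\Pi^2\,\rho\,dS.$$
These numbers are summable by (A2). We call $\Pi$ *active* if $\sigma_\Pi>0$. With independent two-sided standard Brownian motions $B_\Pi$, define
$$M^{\rm MC}(z)=\tfrac12\langle z,Hz\rangle+\sum_{\Pi\in\mathcal H}\sigma_\Pi B_\Pi(\langle b_\Pi,z\rangle),$$
$$M^{\rm Sob}(z)=\tfrac12\langle z,Hz\rangle+\sum_{\Pi\in\mathcal H,\ d_\Pi\ge4}\sigma_\Pi B_\Pi(\langle b_\Pi,z\rangle).$$

**Theorem 2:** Assume (A1)–(A6). For both sampling methods, $\|x_n-x^*\|_p=O(n^{-1/3})$ for every $p<\infty$.

For MC scenarios let $M=M^{\rm MC}$. For scrambled Sobol' scenarios, assume that no active hyperplane has $d_\Pi=3$, and let $M=M^{\rm Sob}$. Then $M$ almost surely has a unique minimizer $Z$, and as $n=2^\nu\to\infty$,
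$$n^{1/3}(x_n-x^*)\Rightarrow Z,\qquad n^{2/3}(F(x_n)-\vartheta)\Rightarrow\tfrac12\langle Z,HZ\rangle,$$
with convergence of all moments. Moreover,
$$n^{2/3}(\vartheta-\mathbb E\vartheta_n)\to\beta:=-\mathbb E\min M.$$
If the sum defining $M$ contains an active hyperplane, then $Z\ne0$ almost surely and $\beta>0$. Otherwise $Z=0$ and $\beta=0$.

**Proof:** For $z$ with $x^*+\delta z\in X$, put $G_n(z)=\delta S_n(f_{x^*+\delta z}-f_{x^*})$. The point $z_n=(x_n-x^*)/\delta$ minimizes
$$M_n(z)=\delta^{-2}\big(F_n(x^*+\delta z)-F_n(x^*)\big)=\delta^{-2}\big(F(x^*+\delta z)-\vartheta\big)+G_n(z).$$

*Step 1: Reduction to slabs.* Given $\eta>0$, choose continuous functions $\psi_\Pi$ with compact support in $\Xi$ such that
$$\sum_\Pi\int_{\Pi\cap\Xi}(\psi_\Pi-J_\Pi)^2\rho\,dS\le\eta^2.$$
We take $\psi_\Pi=0$ except for finitely many active $\Pi$. For fixed $z$, define
$$\chi_{\Pi,z}(s)=\mathbf 1\{s>\langle b_\Pi,z\rangle\}-\mathbf 1\{s>0\},\qquad g_{\Pi,z}=\psi_\Pi\cdot\chi_{\Pi,z}(D_\Pi/\delta),$$
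$$\mathcal R=f_{x^*+\delta z}-f_{x^*}-\sum_\Pi g_{\Pi,z}.$$
By (1), $\mathcal R=O(\delta(1+|\xi|))$ outside the slabs $\{|D_\Pi|\le C\delta\}$, $\Pi\in\mathcal H$, and $\mathcal R=O(1+|\xi|)$ inside them.

Within a slab write $\xi=\zeta+\delta sa_\Pi$ with $\zeta\in\Pi$. Suppose that $\zeta\in\Xi$ lies on no other listed hyperplane. By (A4) and (A6), near $(x^*,\zeta)$ the vector $\lambda$ is constant on each side of the moving hyperplane. Hence (1) gives, for almost all $s$,
$$\mathcal R(\zeta+\delta sa_\Pi)\to(J_\Pi-\psi_\Pi)(\zeta)\,\chi_{\Pi,z}(s).$$
By (A6), $\rho$ is continuous at almost every point of $\Pi$. By (A2), $\mathcal R^2\rho$ is bounded by a multiple of $(1+|\zeta|)^{-d-1}$, whose surface integrals are summable over $\mathcal H$. Dominated convergence and (3) yield
$$\limsup_n\|\delta S_n(\mathcal R)\|_2^2\le C\limsup_n\|\mathcal R\|_2^2/\delta\le C|z|\eta^2,\tag{7}$$
where $C$ does not depend on $\eta$.

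*Step 2: Scrambling removes the hyperplanes with $d_\Pi\le2$.* Use boxes of level $\lfloor2\nu/5\rfloor$ in the coordinates where $a_\Pi$ is nonzero, and of level $\lfloor\nu/(6d)\rfloor$ in the others. Their volume is at least $n^{-29/30}$. On each box replace $g_{\Pi,z}$ by its value at the centre, and call the result $\bar g$. By (N1), $S_n(\bar g)=0$ for large $n$.

On boxes meeting the support of $\psi_\Pi$, the oscillation of $\psi_\Pi$ is $o(1)$ and that of $D_\Pi$ is $O(n^{-2/5})=o(\delta)$. So the bounded function $g_{\Pi,z}-\bar g$ vanishes outside a set of probability $O(\delta)$, and it is uniformly $o(1)$ outside a set of probability $o(\delta)$. Thus $\|g_{\Pi,z}-\bar g\|_2^2=o(\delta)$. By (3), $\delta S_n(g_{\Pi,z})\to0$ in $L_2$.

*Step 3: Convergence of $M_n$.* Take finitely many points $z_k$ and real coefficients $\gamma_k$. Put $g=\sum_\Pi\sum_k\gamma_kg_{\Pi,z_k}$, summing over all $\Pi$ for MC and over those with $d_\Pi\ge4$ for Sobol' scenarios. On a compact set, two different slabs overlap in measure $O(\delta^2)$. Therefore
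$$\frac{\|g\|_2^2}{\delta}\to\sum_\Pi\int_\Pi\psi_\Pi^2\rho\,dS\ \int_{\mathbb R}\Big(\sum_k\gamma_k\chi_{\Pi,z_k}(s)\Big)^2ds.$$
The last integral is the variance of $\sum_k\gamma_kB_\Pi(\langle b_\Pi,z_k\rangle)$.

By Theorem 1, or by Lindeberg's theorem in the MC case, $\delta S_n(g)$ is asymptotically normal with the displayed variance. Use Step 2 for Sobol' scenarios, then (7), and let $\eta\to0$. Together with (A5), this proves that the finite-dimensional distributions of $M_n$ converge to those of $M$.

Proposition 3(a) gives
$$\Big\|\sup_{|z'-z|\le r}|G_n(z')-G_n(z)|\Big\|_p\le C\sqrt r\qquad(r\ge n^{-2/3}).\tag{8}$$
Cover a fixed ball by $Cr^{-m}$ balls of radius $r$ and take $p>2m$. On that ball, the modulus of continuity of $G_n$ at scale $r$ has $L_p$ norm $O(r^{1/2-m/p})$. Hence $M_n\Rightarrow M$ in the supremum norm on every ball.

*Step 4: Moment bounds.* Continuity of $F$, compactness of $X$ and (A5) give a $\kappa>0$ with
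$$\kappa|x-x^*|^2\le F(x)-\vartheta\le C|x-x^*|^2\qquad(x\in X).$$
Let $Y_n=\sup_z|G_n(z)|/(1+|z|)$. Applying (8) with $z=0$ and $r=2^k$ gives $\|Y_n\|_p\le C\sum_{k\ge0}2^{-k/2}$. From
$$0\ge M_n(z_n)\ge\kappa|z_n|^2-Y_n(1+|z_n|)$$
we get $|z_n|\le C(1+Y_n)$ and $|M_n(z_n)|\le C(1+Y_n)^2$. Both are thus bounded in every $L_p$. This step does not use any condition on $d_\Pi$, so it proves the first assertion.

*Step 5: Passing to minimizers.* After grouping equal vectors $b_\Pi$, the random part of $M$ is a finite sum of Brownian motions. So $M$ is continuous and coercive.

Every minimizer of $M+\langle\theta,\cdot\rangle$ is a supergradient of the finite concave function $\theta\mapsto\min_z(M(z)+\langle\theta,z\rangle)$. The minimizer is therefore unique for almost every $\theta$. Since Brownian increments are stationary, completing the square shows that $M+\langle\theta,\cdot\rangle$ has the law of $M$, up to a translation of $z$ and an additive random constant. The probability of uniqueness is thus independent of $\theta$, and by Fubini's theorem it equals one.

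Local uniform convergence, tightness of $z_n$ and uniqueness of $Z$ imply $z_n\Rightarrow Z$ (van der Vaart-Wellner 96, Theorem 3.2.2). Restricting the minima to large balls also gives $M_n(z_n)\Rightarrow\min M$. The limit of the excess cost follows from (A5), and all moments converge by Step 4. Since $\mathbb EF_n(x^*)=\vartheta$,
$$n^{2/3}(\vartheta-\mathbb E\vartheta_n)=-\mathbb EM_n(z_n)\to\beta.$$

Finally, suppose that an active $\Pi$ occurs in $M$. Along the ray $z=sb_\Pi$, the random part of $M$ is a Brownian motion of positive variance. By the law of the iterated logarithm at zero, $\min M<0=M(0)$ almost surely. Hence $Z\neq0$ and $\beta>0$. If no active hyperplane occurs, $M$ is the quadratic form. ∎

In the example, the active hyperplanes are $\langle a,\xi\rangle=x^*+k$ for $k\ge0$. They have $b_\Pi=1$ and $J_\Pi=1$, and $\sum_\Pi\sigma_\Pi^2=\frac12$ because $F'(x^*)=0$. Brownian scaling gives the limit stated above.

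**Corollary:** Assume (A1)–(A6). Suppose that an active hyperplane exists and that every active hyperplane has $d_\Pi\ge4$. Then
$$\frac{\mathbb E|x_n^{\rm Sob}-x^*|^2}{\mathbb E|x_n^{\rm MC}-x^*|^2}\to1,\qquad\frac{\mathbb EF(x_n^{\rm Sob})-\vartheta}{\mathbb EF(x_n^{\rm MC})-\vartheta}\to1,\qquad\frac{\vartheta-\mathbb E\vartheta_n^{\rm Sob}}{\vartheta-\mathbb E\vartheta_n^{\rm MC}}\to1.$$
In contrast, $\|\vartheta_n^{\rm MC}-\vartheta\|_2$ has exact order $n^{-1/2}$, while for every $\varepsilon>0$,
$$(\beta-o(1))\,n^{-2/3}\le\|\vartheta_n^{\rm Sob}-\vartheta\|_2\le Cn^{-\frac12-\frac1{2d}+\varepsilon}.$$
For $d\ge4$, the condition on $d_\Pi$ holds if no active hyperplane is parallel to a coordinate axis. If in addition $\rho$ is standard normal, this is the case after Haar-almost every orthogonal change of the variable $\xi$.

**Proof:** Here $M^{\rm Sob}=M^{\rm MC}$, so the three ratios follow from Theorem 2. By Step 4, $\vartheta_n=F_n(x^*)+O(n^{-2/3})$ in $L_2$. The integrand $f_{x^*}$ has a jump and hence positive variance, which gives the MC order. The Sobol' bounds follow from the bias and from Proposition 3(b).

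A hyperplane parallel to no axis has $d_\Pi=d$. For standard normal $\rho$, an orthogonal change of variable preserves $F$ and the $\sigma_\Pi$, and it rotates the finitely many normals. Almost surely none of their components vanishes. ∎

## Recovering solutions from optimal values

The solution $x^*$ is the gradient of the optimal value with respect to $c$. This lets us transfer the RQMC gain from values to decisions. The construction is analogous to the higher-order smoothing of Horowitz 92, but it only requires solving the same scenario program with changed first-stage costs.

Put $\vartheta_n(\theta)=\min_{x\in X}(F_n(x)+\langle\theta,x\rangle)$ and $\mu=\frac12+\frac1{2d}$. For an integer $k\ge1$, choose $\gamma_0,\dots,\gamma_k$ such that $\sum_l\gamma_lP(l)=P'(0)$ for all polynomials $P$ of degree at most $k$. With $\eta=n^{-\mu/(k+1)}$ and the unit vectors $\mathbf e_j$, define
$$\hat x_{n,j}=\frac1\eta\sum_{l=0}^k\gamma_l\,\vartheta_n(l\eta\,\mathbf e_j)\qquad(j=1,\dots,m).$$
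This takes $mk+1$ optimizations.

**Theorem 3:** Assume (A1)–(A5), and let $F$ be of class $C^{k+1}$ near $x^*$. For scrambled Sobol' scenarios, all $p<\infty$ and all $\varepsilon>0$,
$$\|\hat x_n-x^*\|_p\le Cn^{-\mu k/(k+1)+\varepsilon}.$$
The exponent $\mu k/(k+1)$ exceeds $1/3$ for $k\ge2$, and it exceeds $1/2$ for $k>d$.

**Proof:** Define $\vartheta(\theta)$ with $F$ in place of $F_n$. By quadratic growth, the minimizers for small $\theta$ lie near $x^*$, so they solve $\nabla F(x)=-\theta$. The inverse function theorem gives a unique local solution $x(\theta)$ of class $C^k$. Since $\nabla\vartheta(\theta)=x(\theta)$, the function $\vartheta(\cdot)$ is of class $C^{k+1}$ near zero.

Taylor's formula and the bound $|\vartheta_n(\theta)-\vartheta(\theta)|\le\sup_X|F_n-F|$ give
$$|\hat x_n-x^*|\le C\big(\eta^k+\eta^{-1}\sup_X|F_n-F|\big).$$
Now apply Proposition 3(b). ∎

Replacing $\hat x_n$ by a nearest point of $X$ at most doubles the error. The smoothness assumption holds for every $k$ if $\rho$ is normal and $V=TA$ for a matrix $A$ with $q(\xi+Ax)=q(\xi)$, as in the example. In that case
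$$F(x)=\langle c,x\rangle+\int\Phi(q(\xi),h(\xi))\rho(\xi+Ax)\,d\xi.$$

## Conclusions

- Under (A1)–(A6), jumps that move with the decision determine the solution error at the scale $n^{-1/3}$. At this scale, scrambled Sobol' points resolve jumps involving at most two coordinates. They behave like independent points on jumps involving four or more.
- Better optimal values therefore need not indicate better solutions or a smaller bias. Under the assumptions of the Corollary, the RQMC gain in both disappears, and the optimal values cannot converge at a rate near $n^{-1}$. For sufficiently smooth $F$, Theorem 3 recovers a gain in the solution.
- All results are asymptotic for a fixed model, and the sample size at which the limits become visible is not estimated. If an active hyperplane has $d_\Pi=3$, only upper bounds are proved for Sobol' scenarios. Boundary solutions, affine scrambling and randomly shifted lattice rules are not covered.
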